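# A Short Wronskian Proof of Minimum Heat Load Aerocapture for Shallow, Drag-Dominated Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aerocapture vehicle sheds its excess energy in one atmospheric pass, and its bank profile determines the heat it absorbs. Zucchelli and Mooij argued that lift up followed by lift down minimizes the heat load when the flux is superlinear in density, and that the reverse order does so when it is sublinear. This paper derives both statements from the sign of one Wronskian. The setting is their planar, drag-dominated model with a prescribed apoapsis. Their small-angle assumptions are written as explicit bounds on the climb angle, and radius times density is assumed not to increase with altitude. An up-down pass that obeys the bounds then minimizes every superlinear load exactly. A down-up pass minimizes every sublinear load against passes that obey the bounds, when loads are compared at a common final speed, as in the original work. An example shows that the climb angle must be small relative to the height of the target.

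## Nomenclature

| Symbol | Meaning |
|---|---|
| $D$, $L$ | drag and lift |
| $f$, $Q$ | heat flux and heat load |
| $g$ | gravitational acceleration, $\mu/r^2$ |
| $k$ | constant such that $D/m=k\rho V^2$, with $m$ the mass |
| $r$, $r_e$, $r_a$ | radial distance, exit radius, target apoapsis radius |
| $s$, $s_f$ | $\ln(V_0/V)$ and its value at exit |
| $u$ | control, $(L/D)\cos\sigma$, with $\sigma$ the bank angle |
| $V$, $\gamma$ | speed and flight-path angle |
| $\mu$, $\rho$ | gravitational parameter and atmospheric density |

## I. Introduction

Aerocapture replaces most of an orbit insertion burn with atmospheric braking. The propellant saved is partly paid for in heat shield mass, so it matters whether one trajectory can minimize both propellant and heat. Flying lift up and then lift down is the established way to save propellant. It appears in the work of Miele et al. [1] on aeroassisted transfer, and Lu et al. [2] based an optimal guidance on it. Sigal and Guelman [3] found that convective heat load favors the opposite order.

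The closest earlier work is that of Zucchelli and Mooij [4]. They consider any positive flux $f_\rho(\rho)f_V(V)$ with $f_\rho(\rho)/\rho$ monotonic, and conclude that a single switch is optimal: up-down if the ratio increases, down-up if it decreases. They reduce the question, through successively larger classes of fluxes, to the claim that the up-down trajectory is the highest at every speed. That claim is supported by an informal argument for each of the two arcs, and its down-up counterpart is asserted.

This paper keeps their reduction to altitude and replaces the rest with one comparison of two trajectories. The tools are classical. The Wronskian is Sturm's, and division by a homogeneous solution is a standard device for maximum principles [5]. Exploiting a single sign change is the idea of the Karlin–Novikoff cut criterion [6], and the sign pattern of the equations is that of a cooperative system [7]. No result from these works is needed below.

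The model is that of Ref. [4], but two of its assumptions are sharpened. Small angles and dominant drag become explicit inequalities, which define a *shallow* pass. Decreasing density becomes nonincreasing $r\rho$. Section V explains why the original argument needs restrictions of this kind too. Under these assumptions, the paper offers:

- One lemma that covers both arcs and both switching orders, without optimal control theory.
- A proof that a shallow up-down pass minimizes superlinear heat loads, with no neglect of differences in exit speed. Its optimality in $\Delta V$ follows from the same lemma.
- A proof that a down-up pass minimizes sublinear heat loads against shallow passes, at a common final speed. Neither heat load result requires a separable flux.

Section II gives the dynamics. Section III states the theorem and reduces it to the lemma, which Sec. IV proves. Section V discusses consequences and limits, and Sec. VI concludes. The Appendix holds a counterexample and is not part of the proof.

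## II. Aerocapture Flight Dynamics

Consider planar flight over a spherical, non-rotating planet. As in Ref. [4], $g\sin\gamma$ is neglected next to $D/m$ in the speed equation, so that $\dot V=-k\rho V^2$. With primes denoting derivatives with respect to $s=\ln(V_0/V)$,

$$
r'=\frac{\sin\gamma}{k\rho},\qquad \gamma'=u+F\cos\gamma,\qquad F=\frac{1}{kr\rho}\left(1-\frac{\mu}{rV^2}\right). \tag{1}
$$

These are the equations in the Appendix of Ref. [4]. The control is measurable, with values in $[u_-,u_+]$. The density $\rho(r)$ is positive and continuously differentiable, and $r\rho$ is nonincreasing. In other words, the scale height does not exceed the distance to the center of the planet.

Fix an entry state and two radii $r_e<r_a$. A *pass* is a solution of Eq. (1) from that state, with $|\gamma|<\pi/2$, that stays below $r_e$ for $0<s<s_f$ and reaches $r_e$ at $s_f>0$ on a Keplerian orbit of apoapsis $r_a$. It is *up-down* if it uses $u_+$ and then $u_-$, and *down-up* in the reverse case. Either arc may be empty.

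A pass is *shallow* if, throughout,

$$
g\sin\gamma\le\frac{D}{2m},\qquad \max(1,u)\,\sin\gamma\le\frac{r_a}{r}-1. \tag{2}
$$

These inequalities quantify the assumptions of Ref. [4] that drag dominates and that $\gamma$ is small. They hold automatically during descent.

## III. Minimum Heat Load Aerocapture

Let the flux $f(\rho,V)\ge0$ be continuous. Since $ds=k\rho V\,dt$, the heat load is

$$
Q=\int f\,dt=\int_0^{s_f}\frac{f(\rho,V)}{\rho}\,\frac{ds}{kV}. \tag{3}
$$

**Theorem.** *Assume the setting of Sec. II.*

*(a) If $f/\rho$ is nondecreasing in $\rho$ at each speed, a shallow up-down pass has the least heat load of all passes.*

*(b) If $f/\rho$ is nonincreasing in $\rho$ at each speed, compare loads from entry down to any speed that both passes reach. Then a down-up pass collects no more heat than any shallow pass, and a shallow up-down pass collects no less than any pass.*

The separable fluxes of Ref. [4] and their sums are special cases. As in that work, the bang-bang pass is taken as given; the theorem does not say that every entry state admits one. Both parts follow from one fact.

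**Lemma.** *Let $A$ and $B$ be passes that exit at $s_A$ and $s_B$, with $A$ shallow. Suppose that, for some $\tau\ge0$, $u_A\ge u_B$ before $\tau$ and $u_A\le u_B$ after $\tau$. Then $s_A\le s_B$, and $r_A\ge r_B$ on $[0,s_A]$.*

*Proof of the theorem.* The condition on the controls holds whenever $A$ is up-down or $B$ is down-up, whatever the other pass does. The lemma then gives $\rho_A\le\rho_B$ on $[0,s_A]$. In case (a), $A$ has the smaller integrand in Eq. (3) and the shorter interval. In case (b), $B$ has the smaller integrand on the common interval. ∎

## IV. Proof of the Altitude Ordering

### A. Apoapsis Constraint

Put $n=r/r_a<1$ and $\gamma_+=\max(\gamma,0)$, and define

$$
P=V^2\left(1+n+\frac{n^2\sin^2\gamma_+}{1-n}\right)-\frac{2\mu}{r}. \tag{4}
$$

This function increases strictly with $r$ and $V$, and is nondecreasing in $\gamma$. For $\gamma\ge0$,

$$
\Phi:=(1-n)P=V^2(1-n^2\cos^2\gamma)-2\mu\left(\frac1r-\frac1{r_a}\right).
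$$

By conservation of energy and angular momentum, this is the squared radial velocity of the Keplerian orbit at $r_a$. Hence $P=0$ at the exit of every pass.

Along a shallow pass, $\Phi$ cannot increase while it is negative. Indeed, when $\gamma\le0$, $P$ decreases and $1-n$ does not. When $\gamma>0$, Eqs. (1) and (2) give

$$
\frac{\Phi'}{2V^2}=un^2\sin\gamma\cos\gamma-\left(1-\frac{mg\sin\gamma}{D}\right)(1-n^2\cos^2\gamma)\le n(1-n)-\frac{1-n^2}{2}<0. \tag{5}
$$

Since $\Phi$ ends at zero, it is never negative. Moreover, Eq. (2) gives $n\sin\gamma_+\le1-n$, so the parenthesis in Eq. (4) is at most 2. Therefore, along all of $A$,

$$
P_A\ge0\qquad\text{and}\qquad r_AV^2\ge\mu. \tag{6}
$$

### B. Wronskian

Work on $[0,s_*]$, where $s_*=\min(s_A,s_B)$, and replace $\tau$ by $\min(\tau,s_*)$. Set $z=r_B-r_A$ and $\eta=\gamma_B-\gamma_A$. Subtracting the equations of the two passes gives, exactly,

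$$
z'=az+b\eta,\qquad \eta'=cz+d\eta+(u_B-u_A),\qquad z(0)=\eta(0)=0. \tag{7}
$$

The coefficients are difference quotients, read as derivatives where a denominator vanishes, and are continuous. Only two of them matter:

$$
b=\frac{\sin\gamma_B-\sin\gamma_A}{k\rho_B\,\eta}>0,\qquad c=\frac{F_B-F_A}{z}\cos\gamma_B\ge0.
$$

To see the sign of $c$, note that both factors of $F$ in Eq. (1) are nondecreasing in $r$. The first is positive, and by Eq. (6) the second is nonnegative at $r_A$.

Let $(\phi,\psi)$ solve $\phi'=a\phi+b\psi$ and $\psi'=c\phi+d\psi$, with $(\phi,\psi)=(0,1)$ at $\tau$. Put $W=\phi\eta-\psi z$ and $w=\exp\left(-\int_0^s(a+d)\right)$. Differentiation gives

$$
(w\phi\psi)'=w(b\psi^2+c\phi^2),\qquad (wW)'=w\phi\,(u_B-u_A),\qquad \left(\frac z\phi\right)'=\frac{bW}{\phi^2}. \tag{8}
$$

The first derivative is nonnegative, and positive at $\tau$, so $\phi\psi$ has the sign of $s-\tau$. Thus $\psi$ never vanishes and stays positive, and $\phi$ has the sign of $s-\tau$. The second derivative is then nonnegative, and $W(0)=0$ gives $W\ge0$. By the third identity, **$z/\phi$ is nondecreasing on each side of $\tau$.**

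Before $\tau$, this ratio starts at zero and $\phi<0$, so $z\le0$ on $[0,\tau]$.

Suppose that $z>0$ somewhere after $\tau$. Then $z>0$ at $s_*$, where $W\ge0$ also gives $\eta\ge\psi z/\phi>0$. At that point $r_A<r_B\le r_e$, so it is $B$ that exits, and $P_B=0$. But $A$ has the same speed, a smaller radius and a smaller flight-path angle. Hence $P_A<0$, contradicting Eq. (6).

So $r_A\ge r_B$ on $[0,s_*]$. Finally, $s_B<s_A$ would give $r_A(s_B)\ge r_e$ before $A$ exits, which is impossible. ∎

## V. Results

### A. Consequences

By the lemma, a shallow up-down pass has the highest exit speed $V_f$ of all passes. Its speed at apoapsis, $[V_f^2-2\mu(1/r_e-1/r_a)]^{1/2}$, is then also the highest, so it minimizes the circularization $\Delta V$. It also minimizes the peak of any function of $(\rho,V)$ that is nondecreasing in $\rho$, such as dynamic pressure.

Part (a) covers radiative fluxes $\rho^{p}f_V(V)$ with $p\ge1$, even when $p$ depends on $V$. Part (b) covers convective fluxes such as $\sqrt\rho\,V^3$.

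The common final speed in part (b) expresses the assumption of Ref. [4] that exit speeds differ negligibly. It cannot be omitted: for $f=\rho f_V(V)$ with $f_V>0$, Eq. (3) assigns the larger total load to the slower exit. The speed range left out is narrow when both passes are shallow and the target is low. Setting $P=0$ in Eq. (4) confines $r_eV_f^2/\mu$ to $[1,\,2r_a/(r_a+r_e)]$. At Earth, with exit at 85 km and a 500 km target, the exit speeds differ by less than 1.6%.

### B. Range of Validity

The first bound in Eq. (2) requires the exit radius to lie where drag still dominates. For exit at 85 km at Earth and $L/D\le1$, the second allows exit angles up to about $3.7^\circ$ for a 500 km target and $1.0^\circ$ for a 200 km target. Equation (2) thus excludes steep climbs to low targets, although in part (a) the competing passes are unrestricted.

For part (a) with $u_-\le0$, Eq. (2) can be weakened. It suffices that the up-down pass satisfy $rV^2\ge\mu$ throughout and $D\ge mg\sin\gamma$ on its last arc. The proof uses $P_A\ge0$ only on that arc, and there the expression for $\Phi'$ in Eq. (5) is nonpositive because $u\le0$.

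Reference [4] asks only for decreasing density and qualitatively small angles, which is formally less than Sec. II. However, its argument rests on a higher trajectory gaining flight-path angle faster, that is, on $F$ being nondecreasing in $r$. Requiring this at all supercircular speeds forces $r\rho$ to be nonincreasing, as the limit $V\to\infty$ shows. Well below circular speed it fails even in an exponential atmosphere. The Appendix shows that the conclusion itself can then fail, however small the angles are.

## VI. Conclusions

In the planar, drag-dominated model with nonincreasing $r\rho$, a shallow pass that uses more lift than another pass early, and less late, is at least as high at every common speed. One Wronskian proves this ordering. It follows that a shallow up-down pass minimizes superlinear heat loads and $\Delta V$ together. It also follows that a down-up pass minimizes sublinear heat loads against shallow passes, at a common final speed.

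## Appendix

This appendix shows that the second bound in Eq. (2) cannot be replaced by smallness of $\gamma$ alone. Choose $E$ small, then $\epsilon$ small relative to $E$, and finally $\delta$ small relative to both. Let $u_\pm=\pm E$, and enter at $r_e$ with $\gamma_0=-E$ and the hyperbolic speed $V_0=2\sqrt{\mu/r_e}$.

Let $A$ be the full lift-up trajectory in the atmosphere $kr\rho=1/\epsilon$, and let $r_b$ be its lowest radius. Now double the density below $r_b$, which leaves $A$ unchanged. For $s\le3$, every trajectory has $\gamma=O(E)$, $F=O(\epsilon)$ and $mg|\sin\gamma|/D=O(\epsilon)$. Angles are therefore arbitrarily small, and drag is arbitrarily dominant. The variable $y=E^{-1}\int_{r_e}^r k\rho\,dr$ satisfies

$$
y''=u/E+o(1),\qquad y(0)=0,\qquad y'(0)=-1+o(1),
$$

where $o(1)$ vanishes as $E$ and $\epsilon/E$ tend to zero.

An up-down trajectory that switches at $\tau\le1.6$ does not return to $y=0$ by $s=3$. It is descending by then, and it keeps descending because $F\le\epsilon<E$. Hence every up-down pass coincides with $A$ on $[0,1.6]$.

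For $\tau\in[1.8,1.9]$, exit occurs with slope $v=\sqrt{2(\tau-1)^2-1}$ at $s_f=2\tau-1-v$, up to $o(1)$. The exit for $\tau=1.9$ is both faster and steeper than that for $\tau=1.8$, so its apoapsis is higher. Choose $r_a$ strictly between these two apoapses. By continuity, an up-down pass exists.

Let $B$ fly lift down on $[0,\delta]$ and then lift up. Above $r_b$, the variational equations of $(y,\gamma/E)$ are those of a double integrator up to $o(1)$. Without the denser layer, $B$ would therefore pass below $r_b$ by a depth of exact order $\delta$. Since $\gamma'=E(1+o(1))$ in both layers, $B$ stays below $r_b$ for an interval of exact order $\sqrt\delta$, near $s=1$.

There $\mu/(rV^2)\approx e^2/4>1$, so $F$ is negative, and the denser layer halves it. Thus $B$ emerges with $\gamma_B-\gamma_A$ positive and of exact order $\sqrt\delta$, while $y_B-y_A=O(\delta)$. The variational equations then give $r_B>r_A$ at $s=1.5$.

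Since $B$ tends to $A$ as $\delta\to0$, a final switch to lift down at some point of $(1.8,1.9)$ makes $B$ reach the target. It crosses $r_b$ transversally, so these conclusions persist when the density jump is smoothed in a thin enough layer below $r_b$.

Finally, take $f=\rho^2f_V(V)$, with $f_V>0$ concentrated near the speed at $s=1.5$. By Eq. (3), $B$ has a smaller heat load than every up-down pass. The theorem is not contradicted, because those passes climb at angles of order $E$ while $r_a/r-1=O(E^2+\epsilon E)$.
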